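# How Many Principal Networks Can Be Recovered? The Computational Threshold of Multi-Factor Semi-Symmetric Tensor PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-symmetric tensor PCA (SS-TPCA) writes $T$ networks on $p$ vertices as mixtures of $K$ principal networks of rank $r$. Its existing theory covers a single factor. We determine how many factors can be computed when the principal networks are randomly oriented. Up to logarithmic factors, a polynomial-time algorithm recovers all of them whenever
$$K\lesssim \min\big\{p\sqrt T\,r^{-1/3},\ \ p^2r^{-2/3},\ \ pT/r,\ \ T^{3/2}\big\}.$$
It needs no initialization, and $K$ may exceed both $p$ and $T$. For a $p\times p\times p$ tensor, the number $Kr$ of rank-one terms can reach $\min\{p^{3/2}r^{2/3},p^2\}$, compared with $p^{3/2}$ for random CP decomposition. Under noise of level $\sigma$, separating the factors costs a signal strength of $\sigma p^{1/2}\min(K,T)^{1/4}r^{1/6}$. We prove a matching lower bound for low-degree polynomials, which also shows that the first two limits on $K$ are tight under polynomially small noise. When $K\le T$, the loadings may be arbitrary and the error does not grow with $K$.

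## 1 Introduction

Principal components analysis is useful because it returns many components. For network-valued data, Weylandt and Michailidis (2022) proposed to obtain these from a decomposition
$$\mathcal X\approx\sum_{k=1}^K d_k\,V_kV_k^\top\circ u_k ,$$
where the slices of $\mathcal X\in\mathbb R^{p\times p\times T}$ are the observed networks, $V_kV_k^\top$ is a low-rank *principal network*, and $u_k$ is a loading vector. They proved consistency for $K=1$ from a good starting point. For $K>1$ they suggested greedy deflation, and they left identifiability open.

Several factors raise a new difficulty. Even without noise, a singular value decomposition reveals at best the span of the principal networks. When $K>T$, the span of the observed networks need not contain any low-rank matrix at all. We ask how many principal networks can still be recovered efficiently, and how this number depends on their rank.

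### 1.1 Selected Background and Related Work

Liu et al. (2023) sharpened the single-factor theory and analyzed a spectral initialization. Their guarantees also concern $K=1$.

The multi-factor model is a symmetric *block term decomposition* (De Lathauwer, 2008). Eigenvalue methods compute it when $Kr$ is at most about $p$ (Domanov and De Lathauwer, 2020; Koiran and Oliveira, 2025). Johnston, Lovitz and Vijayaraghavan (2023) use minors to reach $K\le\min\{T,c_rp^2\}$, in time $p^{O(r)}$. These results hold for generic factors, whereas ours require random ones.

For random symmetric $p\times p\times p$ tensors with rank-one terms, sum-of-squares methods recover about $p^{3/2}$ components (Ge and Ma, 2015; Ma, Shi and Steurer, 2016). Wein (2023) gives a matching low-degree bound. These algorithms need incoherent components, while a rank-$r$ principal network contributes $r$ terms with the same loading.

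We use several existing ideas. Separating random matrices by traces of their products is the principle of free component analysis (Wu and Nadakuditi, 2019). Triangle counts as a signature of low-dimensional structure appear in Bubeck et al. (2016). Our decomposition step adapts the certificates of Ge and Ma and the Gaussian rounding of Ma, Shi and Steurer. Our refinement is an alternating projection, as in Nakatsukasa, Soma and Uschmajew (2017). Our lower bound starts from the cumulant inequality of Schramm and Wein (2022).

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. A list of $p\times p$ matrices $A_1,\dots,A_K$ is identified with a $K\times p^2$ matrix $\mathsf A$, so that $\mathsf A^\top w=\sum_k w_kA_k$ and $(\mathsf A\Delta)_k=\langle A_k,\Delta\rangle$. To *center* a matrix is to subtract the multiple of $I$ that makes it traceless. Traceless symmetric matrices form a space of dimension $N=p(p+1)/2-1$. The map $\mathsf{Norm}$ rescales to unit Euclidean or Frobenius norm. Throughout,
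$$n=\min(K,T).$$

### 1.3 Our Contributions

First, we give a polynomial-time estimator for multi-factor SS-TPCA. To our knowledge, it is the first with guarantees for block terms of growing rank when $Kr\gg p$. Second, we prove a matching low-degree bound in the multi-factor model itself. Third, we show that exhaustive search succeeds beyond this bound, so the barrier is computational.

Section 2 presents the model and the algorithm. Section 3 states the results and outlines the proofs, and Section 4 discusses their limits. Complete proofs are in the Supplementary Materials.

## 2 Multi-Factor SS-TPCA via the Triangle Tensor

We observe
$$\mathcal X=\sum_{k=1}^K\lambda_k\,M_k\circ u_k+\sigma\mathcal E,\qquad \|M_k\|_F=\|u_k\|=1. \tag{1}$$
The slices of $\mathcal E$ are independent standard Gaussian vectors in the space of symmetric matrices. Put $U=[\lambda_1u_1,\dots,\lambda_Ku_K]$. Networks, loadings and noise are independent. Fix a constant $\kappa\ge1$.

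**Assumption N.** $M_k=V_k\Lambda_kV_k^\top$, where the $V_k$ are independent and uniform among $p\times r_k$ matrices with orthonormal columns, and $r_k\le r$. The deterministic diagonal matrices $\Lambda_k$ have diagonal entries of modulus in $[1/(\kappa\sqrt r),\kappa/\sqrt r]$, and $\operatorname{Tr}\Lambda_k^3\ge1/(\kappa\sqrt r)$.

The last condition is automatic for positive semi-definite networks. The model of Weylandt and Michailidis is $M_k=V_kV_k^\top/\sqrt{r_k}$, with $\lambda_k=d_k\sqrt{r_k}$.

**Assumption L.** One of the following holds.

* **(L1)** $K\le T$, and the smallest singular value of $U$ is at least $\lambda>0$.
* **(L2)** $K>T$ and $0<\lambda\le\lambda_k\le\kappa\lambda$. The $u_k$ are fixed unit vectors multiplied by independent fair signs, with
$$\max_{k\ne l}|\langle u_k,u_l\rangle|\le\kappa\sqrt{(\log p)/T},\qquad \Big\|\sum_ku_ku_k^\top\Big\|\le\kappa K/T.$$

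For $K\le p^2$ and a large enough constant $\kappa$, independent uniform loadings satisfy (L2) with high probability.

Our method is built on the *triangle tensor* $\operatorname{Tr}(X_aX_bX_c)$ of the centered slices. It counts weighted triangles that take one edge from each of three networks. Triangles within a single principal network contribute a multiple of $r^{-1/2}\lambda_k^3u_k^{\otimes3}$, and mixed triangles have mean zero. The triangle tensor is therefore a noisy CP tensor with only $K$ terms, whatever the value of $r$.

Let $\mathcal H(B)$ keep, among the $r$ eigenvalues of $B$ of largest modulus, those of modulus above $\tau=1/(4\kappa\sqrt r)$.

> **Algorithm 1 (Triangle SS-TPCA).** Input: $\mathcal X,K,r,\kappa,\sigma$ and an iteration count $t$.
>
> 1. *Split.* Draw fresh noise tensors $\mathcal E_0,\dots,\mathcal E_3$ with average $\bar{\mathcal E}$. Let $\mathsf X^{(i)}$ list the centered slices of $\mathcal X+2\sigma(\mathcal E_i-\bar{\mathcal E})$.
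> 2. *Whiten.* If $K\le T$, let $(\hat\Lambda,\hat Q)$ be the top $K$ eigenpairs of $\hat\Sigma=\mathsf X^{(0)}\mathsf X^{(0)\top}-4\sigma^2NI$, and set $W=\hat\Lambda^{-1/2}\hat Q^\top$. Otherwise set $W=I$. Put $\mathsf Y^{(i)}=W\mathsf X^{(i)}$ and $\mathsf Y=\mathsf Y^{(1)}$.
> 3. *Decompose.* Apply the procedure of Lemma B.2 to $F_{abc}=\sqrt r\operatorname{Tr}(Y^{(1)}_aY^{(2)}_bY^{(3)}_c)$, obtaining $\hat h_1,\dots,\hat h_K$. Put $B_k=\mathsf Y^\top\hat h_k$.
> 4. *Estimate.* If $K>T$, let $\hat u_k=\hat h_k$, and let $\hat M_k$ be the normalized best rank-$r$ approximation of $B_k$. If $K\le T$, repeat $t$ times:
> $$\hat M_k\leftarrow\mathsf{Norm}(\mathcal H(B_k)),\qquad B_k\leftarrow\mathsf Y^\top\mathsf Y\hat M_k+p^{-1}(\operatorname{Tr}\hat M_k)I.$$

### 2.1 Algorithmic Concerns

We count eigendecompositions and semidefinite programs of polynomial size as polynomial-time operations. The running time is then polynomial in $p$, $T$ and $t$. The exponent is large, but it depends only on $\kappa$. The loop in Step 4 is essentially the original SS-TPCA iteration, run on the whitened tensor with the identity appended as an extra slice.

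## 3 Consistency and Computational Limits

Constants $C,C_0$ depend only on $\kappa$, and $p$ is sufficiently large. Let $L\ge(\log p)^{C_0}$, and consider the conditions
$$LK\le\min\Big\{\frac{p\sqrt n}{r^{1/3}},\ \frac{pn}{r}\Big\}, \tag{2}$$
$$\lambda\ge L\sigma\Big(\sqrt{pr+T}+p^{1/2}T^{1/4}+p^{1/2}n^{1/4}r^{1/6}\Big). \tag{3}$$
For $K\le T$, condition (2) says that $K\le p^2/(L^2r^{2/3})$ and $r\le p/L$.

**Theorem 1.** *Assume N, (L1), (2) and (3). With probability at least $1-1/p$, after relabeling,*
$$\max_k\|\hat M_k-M_k\|_F\le C\,\frac{\sigma\sqrt{pr+T}}{\lambda}+2^{-t}.$$

Without noise, the iterates thus converge to the exact principal networks. For $T\le pr$, the bound is the usual rate for denoising one rank-$r$ matrix.

**Theorem 2.** *Assume N, (L2), (2), (3) and $LK\le T^{3/2}$. With probability at least $1-1/p$, after relabeling,*
$$\max_k\big(\|\hat M_k-M_k\|_F+\|\hat u_k-u_k\|\big)\le L^{-1/3}.$$

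The limit $K\lesssim pT/r$ is a parameter count, since the networks have about $Kpr$ parameters and the data have about $Tp^2$ entries. When $T=p$ and $r\ge p^{3/4}$, Theorem 2 reaches this limit up to logarithms.

### 3.1 A Matching Lower Bound

The first two terms of (3) are familiar from single-factor estimation. The third term and the first bound in (2) are the price of separating the factors. We show that low-degree polynomials, a standard proxy for efficient algorithms, must pay this price.

Consider the *projection model*. Here $M_k=P_k/\sqrt r$ for independent uniform rank-$r$ projections $P_k$, with $r\le p/2$. The loadings form a random tight frame $U=\lambda\sqrt{K/n}\,\Gamma O$, where $\Gamma$ is a fixed $T\times K$ matrix with $n$ unit singular values and $O$ is Haar orthogonal. This model satisfies (L1) if $K\le T$. If $T\ge L$ and $T<K\le p^2$, it satisfies (L2) with high probability, with $\lambda/2$ in place of $\lambda$.

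Labels are not identifiable, so we use the target $\Theta=\sum_kA_k^{\otimes3}$, where $A_k$ is $M_k$ centered. Under (2), consistent estimates of the $M_k$ yield an estimate of $\Theta$ with vanishing relative error (Remark D.1).

**Theorem 3.** *There is an absolute constant $C$ with the following property. In the projection model, suppose that $2\le D\le\min(p,K)/20$ and*
$$\lambda\le D^{-C}\,\sigma\,p^{1/2}n^{1/4}r^{1/6}. \tag{4}$$
*Then every tensor-valued polynomial $f$ of degree at most $D$ satisfies*
$$\mathbb E\|f(\mathcal X)-\Theta\|_F^2\ge\big(1-CKr/p^3\big)\,\mathbb E\|\Theta\|_F^2 .$$

For $K\le p^2$ and $r=o(p)$, such polynomials are asymptotically no better than the zero estimator.

Theorem 3 also limits the number of factors. Take $T\le K$ and equality in (4). The ratio of noise energy to signal energy is then of order
$$\frac{\sigma^2Tp^2}{\lambda^2K}=D^{2C}\,\frac{p\sqrt n\,r^{-1/3}}{K}.$$
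Suppose $K$ exceeds $p\sqrt n\,r^{-1/3}$ by a power of $p$. Then polynomials of degree $p^{\Omega(1)}$ fail even though the noise is a polynomially small part of the data.

The networks remain statistically recoverable well beyond both thresholds.

**Proposition 1.** *In the projection model, suppose that $n\ge L$, $LK\le\min\{p\sqrt n,\,pn/r\}$ and $\lambda\ge L\sigma\sqrt{pr+T}$. Then exhaustive search over the single-factor SS-TPCA objective of the centered data recovers all the $M_k$ with maximal error $o(1)$, with probability $1-o(1)$.*

### 3.2 Sketch of Proof of Theorems 1–3

The main estimate, Lemma A.3, bounds the tensor of mixed triangles by $(n/p^2)^{3/4}$ in a sum-of-squares norm. Mixing and noise multiply this by $(\sqrt{K/n}+\sigma p/\lambda)^3$. Comparing the product with the signal $r^{-1/2}$ gives both new thresholds. A robust CP decomposition then finds the loadings. A uniform bound on the spectra of all mixtures of the $A_k$, Lemma A.4, converts loadings into networks.

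For the lower bound we condition on the loadings. The second cumulant of the signal depends on them only through $UU^\top$, which is fixed. Only cumulants of order three or more therefore carry information about the loadings. Each contributes one factor of $r$, which explains the cube root.

## 4 Discussion

For $T\ge p/r^{1/3}$ and $r\le p/L$, these results identify, up to logarithms and in the low-degree sense, the number of efficiently recoverable principal networks:
$$\min\{p\sqrt T\,r^{-1/3},\ p^2r^{-2/3},\ pT/r\}.$$
For smaller $T$, the condition $K\lesssim T^{3/2}$ may be removable by using longer cycles. We have not proved this.

Three further limits should be noted. We assume randomly oriented networks of comparable ranks, and Gaussian noise of known variance. For $K>T$ we prove consistency but not exact recovery. Finally, Theorem 3 needs a small amount of noise and does not cover $\sigma=0$.

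---

# Supplementary Materials

"With high probability" means with probability $1-O(p^{-2})$. We write $Z\prec a$ if $\|Z\|_{L^q}\le Cq^Ca$ for all $q\ge\log p$. This relation is preserved by sums and products of boundedly many terms, and by maxima of $p^{O(1)}$ terms. It implies $Z\le a(\log p)^{C}$ with high probability.

## A Random Matrix Estimates

We use the matrix Rosenthal inequality (Chen, Gittens and Tropp, 2012, Theorem A.1, after symmetrization and dilation). For $p^{O(1)}$ independent mean-zero matrices $S_k$ of size $p^{O(1)}$, and $q\ge\log p$,
$$\Big\|\,\big\|\textstyle\sum S_k\big\|\,\Big\|_{L^q}\le Cq\Big(\big\|\textstyle\sum\mathbb ES_k^\top S_k\big\|^{1/2}+\big\|\sum\mathbb ES_kS_k^\top\big\|^{1/2}+\max_k\big\|\|S_k\|\big\|_{L^q}\Big). \tag{A.1}$$

An *invariant family* is a list of $K\le p^2$ independent traceless symmetric matrices. Each has a fixed spectrum, Haar eigenvectors, and Frobenius norm at most one. Zero matrices are allowed.

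Conjugation acts irreducibly on traceless symmetric matrices. Hence any such random matrix $B$ with conjugation-invariant law has mean zero and isotropic covariance. It follows that
$$\mathbb EB^2=\frac{\mathbb E\|B\|_F^2}{p}I,\qquad \mathbb E[BYB]=\frac{\mathbb E\|B\|_F^2}{N}\Big(\frac{Y^\top}2-\frac Yp\Big)\quad\text{if }\operatorname{Tr}Y=0. \tag{A.2}$$

We often use *splitting*. A sum over distinct indices is a constant times the average, over random partitions of $[K]$, of the same sum with the indices confined to different parts. Different parts give independent invariant families. By convexity, a moment bound for independent families then applies to the original sum.

**Lemma A.1.** *For a member $A$ of an invariant family, a fixed matrix $\Delta$ and $t>0$,*
$$\mathbb P\big\{|\langle A,\Delta\rangle|>Cp^{-1}(\sqrt t\,\|\Delta\|_F+t\|A\|\|\Delta\|)\big\}\le2e^{-t}.$$

*Proof.* We may take $\Delta$ diagonal and $A=O\Lambda O^\top$, where $G=OS$ is the polar decomposition of a standard Gaussian matrix. Apply (A.2) to the centered part of $S$. This gives $\mathbb E[S\Lambda S]=c_p\Lambda$ with $c_p\ge\mathbb E(\operatorname{Tr}S/p)^2\ge p/C$, where we used $\operatorname{Tr}S\ge\|G\|_F^2/\|G\|$. Hence
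$$\langle A,\Delta\rangle=c_p^{-1}\,\mathbb E\Big[\sum_{i,j}\Delta_{ii}\Lambda_{jj}(G_{ij}^2-1)\,\Big|\,O\Big].$$
By Jensen's inequality, the Bernstein bound on the moment generating function of this chi-square sum transfers to $\langle A,\Delta\rangle$. ∎

**Lemma A.2 (Compression).** *Let $\mathcal T$ be a fixed matrix of size $p^{O(1)}$. Single out $m\le4$ tensor factors $\mathbb R^{p^2}$ ("slots") of its row and column spaces. Apply $U_i\mathsf A^{(i)}$ to slot $i$, where the $\mathsf A^{(i)}$ are independent invariant families, and the $U_i$ are fixed, have at most $n\le p^2$ rows, and satisfy $\|U_i\|\le1$. With $\alpha=n/p^2$, the operator norm of the result is*
$$\prec\ \alpha^{m/2}\|\mathcal T\|+\alpha^{(m-1)/2}\min\{\|\mathcal T\|,\|\mathcal T\|_F/p\}+\mathbf 1_{m\ge2}\,\alpha^{(m-2)/2}\|\mathcal T\|_F/p^2 .$$

*Proof.* Consider one row slot; column slots follow by transposition. Let $\mathcal T[A]$ denote the contraction of this slot with $A$. The compressed matrix is $\sum_kS_k$, where $S_k=v_k\otimes\mathcal T[A_k]$ and $v_k$ is column $k$ of $U_i$. Isotropy and $\sum\|v_k\|^2\le n$ give $\sum\mathbb ES_k^\top S_k\preceq C\alpha\,\mathcal T^\top\mathcal T$. Also $\|\sum\mathbb ES_kS_k^\top\|\le\max_k\mathbb E\|\mathcal T[A_k]\|^2$. By (A.1), the $L^q$ norm of $\|\sum S_k\|$ is at most
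$$Cq\Big(\sqrt\alpha\,\|\mathcal T\|+\big(\textstyle\sum_k\mathbb E\|\mathcal T[A_k]\|^q\big)^{1/q}\Big).$$

Apply this to each slot in turn, conditionally on the other families, and note that $K^{1/q}\le C$. We obtain one term for each subset of $j$ slots. That term is $\alpha^{(m-j)/2}$ times the norm of $\mathcal T$ contracted with $j$ independent family members.

This norm is at most $\|\mathcal T\|$. It is also $\prec p^{-j}\|\mathcal T\|_F$, because Lemma A.1 and Minkowski's inequality give $\|\mathcal T[A]\|_F\prec\|\mathcal T\|_F/p$. Since $1/p\le\sqrt\alpha$, the bound for $j=2$ dominates those for larger $j$. ∎

In particular, let $\mathsf A,\mathsf B$ be invariant families whose pairs $(A_k,B_k)$ are independent across $k$. Splitting and the choice $\mathcal T=I_{p^2}$ give
$$\|\operatorname{offdiag}(\mathsf B\mathsf A^\top)\|\prec\sqrt K/p,\qquad\text{and hence}\qquad\|\mathsf A\|\prec1. \tag{A.3}$$

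A *pseudo-expectation* of degree $d$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $d$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}g^2\ge0$. It *satisfies* a constraint $q\ge0$ if $\tilde{\mathbb E}[g^2q]\ge0$ whenever the degree permits. Pseudo-expectations obey the Cauchy–Schwarz inequality, and optimizing over them is a semidefinite program.

For a trilinear form $F$, define $\|F\|_\star=\sup\tilde{\mathbb E}F(x,y,z)$. The supremum is over pseudo-expectations of degree 8 that satisfy $\|x\|^2,\|y\|^2,\|z\|^2\le1$. This is a norm, and it dominates $|F(x,y,z)|$ on unit vectors. Composing one argument with a matrix $H$ multiplies it by at most $\|H\|$, since $\|H\|^2\|x\|^2-\|Hx\|^2$ is a sum of squares.

**Lemma A.3 (Mixed triangles).** *Let $\mathsf A,\mathsf B,\mathsf C$ be independent invariant families, and let $U_1,U_2,U_3$ be as in Lemma A.2. Then*
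$$F(x,y,z)=\operatorname{Tr}\big[(\mathsf A^\top U_1^\top x)(\mathsf B^\top U_2^\top y)(\mathsf C^\top U_3^\top z)\big]\quad\text{satisfies}\quad\|F\|_\star\prec\alpha^{3/4}.$$

*Proof.* Put $\xi=U_1^\top x$ and $\upsilon=U_2^\top y$. Let $C_t'$ be the rows of $U_3\mathsf C$, and let $\Phi=\sum_tC_t'\otimes C_t'$. Cauchy–Schwarz in $z$ gives $(\tilde{\mathbb E}F)^2\le\tilde{\mathbb E}Q$, where
$$Q=\sum_{k,k',l,l'}\xi_k\xi_{k'}\upsilon_l\upsilon_{l'}\operatorname{Tr}\big[(A_k\otimes A_{k'})(B_l\otimes B_{l'})\Phi\big].$$
We show that $\sup\tilde{\mathbb E}Q\prec\alpha^{3/2}$.

**I. Repeated indices.** The terms with $k=k'$ sum to $\sum_k\xi_k^2\|F_ky\|^2$. Here $F_k$ is the compression of the form $(b,c)\mapsto\operatorname{Tr}(A_kbc)$, which has operator norm at most $1$ and Frobenius norm at most $\sqrt p$. Lemma A.2 and $1/p\le\sqrt\alpha\le1$ give
$$\max_k\|F_k\|\prec\alpha+\sqrt{\alpha/p}+p^{-3/2}\le3\alpha^{3/4}.$$
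So these terms contribute $\prec\alpha^{3/2}$, and so do those with $l=l'$. The terms with both equalities form a sum of squares and are subtracted in inclusion–exclusion, so we may drop them. The terms with $k\ne k'$ and $l\ne l'$ remain. By splitting, we may assume that they involve four independent families.

**II. Bounds on $\Phi$.** By (A.3),
$$\|\Phi\|_F=\|U_3\mathsf C\mathsf C^\top U_3^\top\|_F\prec\sqrt n.$$
Let $R=\sum_tC_t'^2$. Then $\|R\|^{1/2}=\|\sum_kv_k\otimes C_k\|$, where the $v_k$ are the columns of $U_3$. By (A.1) and (A.2),
$$\|R\|\prec n/p+1\le2\sqrt n. \tag{A.4}$$

Let $\Pi_0$ project onto the complement of $\operatorname{vec}I$, and put $\Phi_0=\Pi_0\Phi\Pi_0$. We claim that $\|\Phi_0\|\prec1$. Write $\Phi=\sum_{k,l}J_{kl}\,C_k\otimes C_l$ with $J=U_3^\top U_3$.

For the terms with $k=l$, apply (A.2) to $C_k$ and to the centered part of $C_k^2$. It shows that $\Pi_0\mathbb E[C_k\otimes C_k]\Pi_0$ and $\Pi_0\mathbb E[C_k^2\otimes C_k^2]\Pi_0$ have norm $O(p^{-2})$. Since $K\le p^2$, inequality (A.1) bounds this part by $\prec1$.

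For the terms with $k\ne l$, splitting leaves $\sum_kC_k\otimes N_k$, with the $N_k$ independent of the $C_k$ in the sum. We have $\|N_k\|\le\|\mathsf C\|\prec1$, and $\|\sum N_k^2\|\prec K/p+1$ as in (A.4). Since $\mathbb EC_k^2\preceq I/p$, inequality (A.1) again gives $\prec1$. This proves the claim.

**III. The contribution of $\Phi_0$.** Condition on $\mathsf C$. View the form $\operatorname{Tr}[(a\otimes a')(b\otimes b')\Phi_0]$ as a matrix with row slots $(a,a')$ and column slots $(b,b')$. Its operator norm is $\|\Phi_0\|$ and its Frobenius norm is $p\|\Phi_0\|_F$. By Lemma A.2, its compression $\mathcal M$ satisfies
$$\|\mathcal M\|\prec\alpha^{3/2}+\alpha\sqrt n/p=2\alpha^{3/2}.$$
Its contribution is $\tilde{\mathbb E}[(x\otimes x)^\top\mathcal M(y\otimes y)]\le\|\mathcal M\|$.

**IV. The remainder.** We have $\Phi\operatorname{vec}I=\operatorname{vec}R$. Hence $\Phi-\Phi_0$ is a sum of three matrices $\operatorname{vec}(R_1)\operatorname{vec}(R_2)^\top$ with $R_1,R_2$ symmetric and $\|R_1\|\|R_2\|\le\|R\|/p\prec\sqrt\alpha$.

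Each of these gives the form $\operatorname{Tr}(R_2\,a\,b\,R_1\,b'a')$. This time, take row slots $(a,b')$ and column slots $(b,a')$. The resulting $p^4\times p^4$ matrix is a permutation composed with multiplication by $R_1$ and $R_2$. Its operator norm is therefore $\prec\sqrt\alpha$, and its Frobenius norm is $\prec p^2\sqrt\alpha$. Lemma A.2 bounds its compression by $\prec\alpha^{3/2}$. Pairing with $x\otimes y$ and $y\otimes x$ completes the proof. ∎

**Lemma A.4 (All mixtures).** *Let $\mathsf A$ be an invariant family with $\|A_k\|\le C/\sqrt r$. With high probability, for all $w$ and $\Delta$,*
$$|\langle\mathsf A^\top w,\Delta\rangle|\le C(\log p)^2\frac{\sqrt K}{p}\|w\|\|\Delta\|_F+C\Big(\frac{\|w\|}{\sqrt p}+\frac{\|w\|_\infty}{\sqrt r}\Big)\|\Delta\|_* .$$

*Proof.* Fix $j\le p$. The matrices of rank at most $j$ and operator norm at most one have a $1/4$-net of size $e^{Cpj}$ in operator norm. The sum of the top $j$ singular values of any matrix is at most twice its largest inner product with the net.

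For a net point $\Delta$, define $t_k\ge0$ by $|\langle A_k,\Delta\rangle|=Cp^{-1}(\sqrt{jt_k}+t_k/\sqrt r)$. The $t_k$ are independent, and Lemma A.1 gives $\mathbb P(t_k>t)\le2e^{-t}$. Thus $t_k'=(t_k-2\log p)_+$ satisfies $\mathbb Ee^{t_k'/2}\le1+2p^{-2}$. By Markov's inequality and a union bound, with high probability $\sum_kt_k'\le C'pj$ for every $j$ and every net point. On this event,
$$\sum_k|w_k\langle A_k,\Delta\rangle|\le\frac Cp\Big(\|w\|\sqrt{j(K\log p+pj)}+\frac{\|w\|\sqrt K\log p+pj\|w\|_\infty}{\sqrt r}\Big).$$
Dividing by $j$ shows that the $j$th singular value of $\mathsf A^\top w$ is at most
$$C\Big(\frac{\log p}{p}\sqrt{K/j}\,\|w\|+\frac{\|w\|}{\sqrt p}+\frac{\|w\|_\infty}{\sqrt r}\Big).$$
Von Neumann's trace inequality and $\sum_{j\le p}1/j\le2\log p$ finish the proof. ∎

## B Decomposing the Triangle Tensor

**Lemma B.1 (Rounding).** *For each $\delta>0$ there are $\epsilon,C>0$ with the following property. Let $\tilde{\mathbb E}$ have degree 4 in $z\in\mathbb R^m$ and satisfy $\|z\|^2\le1$. Suppose a unit vector $h$ has*
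$$w=\tilde{\mathbb E}\langle h,z\rangle^2>0,\qquad\tilde{\mathbb E}\langle h,z\rangle^3\ge(1-\epsilon)w.$$
*Put $\Psi(g)=\tilde{\mathbb E}[\langle g,z\rangle zz^\top]$, with $g$ standard Gaussian. Consider the projections onto the eigenspaces of $\tilde{\mathbb E}zz^\top$ below a cutoff. For one such projection $Q$, the leading eigenvector of $Q\Psi(g)Q$ is within $\delta$ of $\pm h$ with probability at least $(2m)^{-C}$.*

*Proof.* Take the cutoff $bw$, where $b$ is a large constant. Then $\|h-Qh\|^2\le1/b$. Put $a=\langle h,z\rangle$. Cauchy–Schwarz gives $\tilde{\mathbb E}a^3\le w$ and $\tilde{\mathbb E}a^4\ge(1-2\epsilon)w$. Hence $\tilde{\mathbb E}[a^2(\|z\|^2-a^2)]\le2\epsilon w$.

Let $v=th+v'$ be a unit vector in the range of $Q$, with $v'\perp h$. Then
$$|v^\top\Psi(h)v-t^2\tilde{\mathbb E}a^3|=\big|\tilde{\mathbb E}[a\langle v',z\rangle(\langle v,z\rangle+ta)]\big|\le\sqrt{2\epsilon w}\,(\sqrt{bw}+\sqrt w).$$
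For $\epsilon\le b^{-2}$, it follows that $\|Q\Psi(h)Q-whh^\top\|\le Cw/\sqrt b$.

For the same $v$ and any $Y$ with $\|Y\|_F=1$,
$$\big(\tilde{\mathbb E}[\langle z,YQz\rangle\langle v,z\rangle]\big)^2\le\tilde{\mathbb E}\|YQz\|^2\;\tilde{\mathbb E}\langle v,z\rangle^2\le(bw)^2 .$$
Thus $\sum_i(Q\Psi(e_i)Q)^2\preceq(bw)^2I$. Write $g=g_0h+g'$ with $g'\perp h$. The standard bound for Gaussian matrix series gives $\|Q\Psi(g')Q\|\le2bw\sqrt{2\log 2m}$ with probability at least $1/2$. Independently, $g_0\ge2b^2\sqrt{2\log2m}$ with probability at least $(2m)^{-Cb^4}$. On both events, $Q\Psi(g)Q/(g_0w)$ is within $C/\sqrt b$ of $hh^\top$. The Davis–Kahan theorem concludes. ∎

**Lemma B.2 (Robust decomposition).** *Let $h_1,\dots,h_K\in\mathbb R^n$ be unit vectors, with $n,K\le p^2$, and let $s_k\in[1,\bar s]$. Suppose that $p^{-2}\le\epsilon\le\epsilon_0(\bar s)$ and*

1. $\max_{k\ne l}|\langle h_k,h_l\rangle|\cdot\|\sum_kh_kh_k^\top\|\le\epsilon$;
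2. $\|\sum_{k\ne l}s_ks_l\langle h_k,h_l\rangle\,h_kh_k^\top\otimes h_lh_l^\top\|\le\epsilon$;
3. $\|F-\sum_ks_kh_k^{\otimes3}\|_\star\le\epsilon$.

*Given any positive multiple of $F$, a randomized polynomial-time procedure finds, with high probability, unit vectors with $\max_k\|\hat h_k-h_k\|\le C\sqrt\epsilon$ after relabeling.*

*Proof.* **I. Certificates.** Let $\tilde{\mathbb E}$ have degree 8 and satisfy $\|x\|^2\le1$. Put $x_k=\langle h_k,x\rangle$ and $w_k=\tilde{\mathbb E}x_k^4$. We use Cauchy–Schwarz, condition 1, and $\pm2x_k^3x_l^3\le x_k^4x_l^2+x_k^2x_l^4$. For weights $c_k\ge0$, these give
$$\Big(\sum c_kw_k\Big)^2\le\tilde{\mathbb E}\Big\|\sum c_kx_k^3h_k\Big\|^2\le\sum c_k^2\,\tilde{\mathbb E}x_k^6+\epsilon\max_kc_k^2\sum w_k. \tag{B.1}$$
Since $\tilde{\mathbb E}x_k^6\le w_k$, the choice $c_k=1$ yields
$$\textstyle\sum_kw_k\le1+\epsilon. \tag{B.2}$$
Similarly, condition 2 gives
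$$\Big(\tilde{\mathbb E}\sum s_kx_k^3\Big)^2\le\tilde{\mathbb E}\Big\|\sum s_kx_k^2h_k\Big\|^2\le\sum s_k^2w_k+\epsilon. \tag{B.3}$$
In particular, $F(x,x,x)$ is bounded by a constant on the unit ball. By polarization, it is $C$-Lipschitz there.

**II. Isolating a new component.** Suppose the components in a set $J$ have been found to accuracy $C\sqrt\epsilon$. Put $s=\max_{k\notin J}s_k$ and $\rho=1/(4\bar s^2)$. Call $\tilde{\mathbb E}$ *feasible* if it also satisfies $\langle\hat h_j,x\rangle^2\le\rho^2$ for all $j\in J$. Feasibility implies $s_j^4\,\tilde{\mathbb E}x_j^6\le4\rho^2s_j^4w_j\le w_j/4$ for $j\in J$.

Let a feasible $\tilde{\mathbb E}$ have $\tilde{\mathbb E}F(x,x,x)\ge s-\beta$, with $\beta\ge\epsilon$ small. By (B.3), and by (B.1) with $c_k=s_k^2$, we get $\sum s_k^4\,\tilde{\mathbb E}x_k^6\ge s^4-C\beta$. By (B.2), some $k$ with $w_k>0$ has $s_k^4\,\tilde{\mathbb E}x_k^6\ge(s^4-C\beta)w_k$. This $k$ cannot lie in $J$. Therefore
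$$k\notin J,\qquad\tilde{\mathbb E}x_k^6\ge(1-C\beta)w_k,\qquad s_k\ge s-C\beta. \tag{B.4}$$

**III. The procedure.** Maximize $\tilde{\mathbb E}F(x,x,x)$ over feasible $\tilde{\mathbb E}$. For $k\notin J$, the point mass at $h_k$ is feasible and has value at least $s_k-C\epsilon$. So the maximizer satisfies (B.4) with $\beta=C\epsilon$.

This is the hypothesis of Lemma B.1 for $z=x\otimes x$ and $h=h_k\otimes h_k$. Run the rounding $p^{C}$ times for each of the at most $n^2$ nonzero projections $Q$. Reshape each output as a matrix, and take its leading singular vector, with both signs, as a candidate.

With probability at least $1-p^{-4}$, some candidate lies within $C\delta$ of $h_k$. For a small constant $\delta$, this candidate is feasible and has value at least $s-C\delta$. Select the feasible candidate of largest value. Applying (B.4) to its point mass shows that it lies within $C\sqrt\delta$ of $\pm h_{k'}$ for some $k'\notin J$.

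**IV. Refinement.** Iterate $x\leftarrow\mathsf{Norm}(F(x,x,\cdot))$ from this candidate. If $x=\pm h_{k'}+e$, then conditions 1 and 2 and (B.2) give
$$\Big\|\sum_{l\ne k'}s_lx_l^2h_l\Big\|^2\le C\sum_{l\ne k'}x_l^4+C\epsilon\le C(\|e\|^4+\epsilon).$$
The next iterate is thus within $C(\|e\|^2+\sqrt\epsilon)$ of $h_{k'}$. After $\lceil\log p\rceil$ steps the error is at most $C\sqrt\epsilon$, with $C$ independent of $J$. Add $k'$ to $J$ and repeat. ∎

## C Proofs of Theorems 1 and 2

**I. Setup.** Let $A_k=M_k-a_kI$ be the centered networks, so that $|a_k|\le\sqrt r/p$. Condition (2) implies $r\le p/L$ and $K\le p^2/L^2$. The $A_k$ form an invariant family with
$$\|A_k\|\le2\kappa/\sqrt r,\qquad\|A_k\|_F^2\ge1-r/p,\qquad\operatorname{Tr}A_k^3=\operatorname{Tr}M_k^3-3a_k+2pa_k^3\asymp r^{-1/2}.$$
Put $\epsilon=(\log p)^{C}/L$, where $C$ is large and does not depend on $C_0$. By (A.3), $G=\mathsf A\mathsf A^\top$ satisfies $\|G-I\|\le\epsilon$. This statement and those below hold with high probability.

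Step 1 of the algorithm produces $\mathsf X^{(i)}=U\mathsf A+2\sigma\mathsf E^{(i)}$. A covariance computation shows that the $\mathsf E^{(i)}$ are independent, with standard Gaussian traceless rows. Under (L2) the output does not depend on the scale of $W$, so we take $W=I/\lambda$ in the analysis. In both cases,
$$\mathsf Y^{(i)}=H\mathsf A+\mathsf Z^{(i)},\qquad H=WU,\qquad\mathsf Z^{(i)}=2\sigma W\mathsf E^{(i)}.$$

**II. Whitening under (L1).** Put $T'=T+\log p$ and
$$\delta_W=\sigma\sqrt{T'}/\lambda+\sigma^2p\sqrt{T'}/\lambda^2\le\epsilon.$$
Standard Gaussian matrix bounds give $\|\mathsf A\mathsf E^{(0)\top}\|\le C\sqrt{T'}$ and $\|\mathsf E^{(0)}\mathsf E^{(0)\top}-NI\|\le C(p\sqrt{T'}+T')$. Hence, for all $v$,
$$|v^\top(\hat\Sigma-UGU^\top)v|\le C\delta_W\big(\|U^\top v\|^2+\lambda^2\|v\|^2\big).$$
Taking $v$ in the range of $U$ shows that the $K$th eigenvalue of $\hat\Sigma$ is at least $\lambda^2/2$. So $\|W\|\le2/\lambda$. Taking $v=W^\top x$ then gives $\|HGH^\top-I\|\le C\delta_W$. As $H$ is square,
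$$\|H^\top H-G^{-1}\|\le C\delta_W. \tag{C.1}$$
In particular, $H$ is within $C\epsilon$ of an orthogonal matrix, whose columns we call $h_k$. Under (L2) we set $h_k=u_k$.

In both cases $\|H\|\le C\sqrt{K/n}$. Put $\eta=\sigma p/\lambda$. For $i\ge1$, $\mathsf Z^{(i)}$ is a diagonal matrix of norm at most $C\eta$, times a list of $n$ independent standard Gaussian traceless matrices divided by $p$. These three lists are independent of each other and of $\mathsf A$. Conditionally on their spectra, they are invariant families with high probability.

Write $\mathsf Z=\mathsf Z^{(1)}$ and $\zeta=\sigma\sqrt{n+pr}/\lambda$. Chevet's inequality and Gaussian concentration give
$$\|\mathsf Z\Delta\|\le C\zeta\|\Delta\|_F\quad\text{whenever }\operatorname{rank}\Delta\le2r. \tag{C.2}$$

**III. The triangle tensor.** Let $s_k=\sqrt r\operatorname{Tr}A_k^3$ under (L1), and multiply this by $(\lambda_k/\lambda)^3$ under (L2). These weights lie between positive constants. We check the conditions of Lemma B.2, up to a constant rescaling.

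Conditions 1 and 2 are trivial under (L1). Under (L2), put $\mu=\max_{k\neq l}|\langle u_k,u_l\rangle|$ and $\omega=\|\sum u_ku_k^\top\|$. Then $\mu\omega\le C\sqrt{\log p}\,K/T^{3/2}\le\epsilon$, which is condition 1.

For condition 2, split the indices and apply (A.1) twice to the random signs. The inner sums $\sum_ls_l\langle u_k,u_l\rangle u_lu_l^\top$ have norm $\prec\mu\sqrt\omega$. The outer sum then has norm $\prec\mu\omega$.

For condition 3, expand $F$ and group its terms by how often the same $A_k$ occurs.

*Three times.* These terms give $\sqrt r\sum_k\operatorname{Tr}(A_k^3)(He_k)^{\otimes3}$. Under (L2) this equals $\sum s_kh_k^{\otimes3}$. Under (L1) it is within $C\epsilon$ of that tensor in $\|\cdot\|_\star$. To see this, replace $H$ in one argument at a time and use $\|\sum s_ke_k^{\otimes3}\|_\star\le\max s_k$.

*Twice.* Up to permuting the arguments, these terms have the form $\sum_k(H^\top x)_k(H^\top y)_k(\Xi z)_k$. We have $\tilde{\mathbb E}\sum_k(H^\top x)_k^4\le C$, directly under (L1) and by (B.2) under (L2). So their $\star$-norm is at most $C\|\Xi\|$. The centered matrices $\sqrt rA_k^2/(2\kappa)$ form an invariant family. By (A.3) and $K\le p\sqrt n$,
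$$\|\Xi\|\le(\log p)^C\big(\sqrt{K/n}+\eta\big)\frac{\sqrt K}{p}\le(\log p)^C\Big(\frac{K}{p\sqrt n}+\frac{\sigma p^{1/2}n^{1/4}}{\lambda}\Big)\le\epsilon .$$

*No repetition.* Use splitting and Lemma A.3. Under (L2), $H$ is independent of $\mathsf A$, and we take $U_i=H/\|H\|$ in the signal slots. Under (L1) we take $U_i=I_K$ and compose with $H$ afterwards, which requires no independence. The diagonal factors in the noise slots are also applied afterwards. The resulting bound is
$$(\log p)^C\sqrt r\,\big(\sqrt{K/n}+\eta\big)^3\Big(\frac n{p^2}\Big)^{3/4}\le(\log p)^C\Big[\Big(\frac{Kr^{1/3}}{p\sqrt n}\Big)^{3/2}+\Big(\frac{\sigma p^{1/2}n^{1/4}r^{1/6}}\lambda\Big)^3\Big]\le\epsilon .$$

Lemma B.2 now gives $\max_k\|\hat h_k-h_k\|\le C\sqrt\epsilon$.

**IV. Proof of Theorem 2.** We can write $B_k=cM_k+R$, with $1/2\le c\le\kappa$ and
$$R=-ca_kI+\mathsf A^\top w+\mathsf Z^\top\hat h_k.$$
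Here $w$ is $H^\top\hat h_k$ with coordinate $k$ set to zero. It satisfies $\|w\|\le C\sqrt{K/T}$ and $\|w\|_\infty\le C\sqrt\epsilon$.

Let $cM_k+\Delta$ be the best rank-$r$ approximation of $B_k$. Then $\operatorname{rank}\Delta\le2r$ and $\|\Delta\|_F^2\le2\langle R,\Delta\rangle$. Lemma A.4 and (C.2) yield
$$\|\Delta\|_F\le C\Big((\log p)^2\frac{K}{p\sqrt T}+\sqrt{\frac{Kr}{pT}}+\sqrt\epsilon+\zeta\Big)\le C\sqrt\epsilon .$$
After normalization, the total error is at most $C\sqrt\epsilon$. This is at most $L^{-1/3}$ when $C_0$ is large. ∎

**V. Proof of Theorem 1.** Fix $k$ and put $M=M_k$. Let $\Pi$ project onto $\mathcal L=\operatorname{span}(I,A_1,\dots,A_K)$, which contains $M$. Let $\Pi'$ project onto the same span with $A_k$ omitted. Write $\Delta_\perp=(I-V_kV_k^\top)\Delta(I-V_kV_k^\top)$.

Put $\gamma=(\log p)^C\sqrt{K+pr}/p=o(1)$. We first show that every symmetric $\Delta$ of rank at most $2r$ satisfies
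$$\|\Pi'\Delta\|_F\le\gamma\|\Delta\|_F+C\|\Delta_\perp\|_*/\sqrt r. \tag{C.3}$$
Indeed, $\|\Pi'\Delta\|_F\le\sqrt{2r/p}\,\|\Delta\|_F+2\|\mathsf A_{-k}\Delta\|$, where $\mathsf A_{-k}$ omits row $k$. Lemma A.4 bounds the contribution of $\Delta_\perp$. The matrix $\Delta-\Delta_\perp$ lies in a subspace of dimension at most $pr$ that is independent of $\mathsf A_{-k}$. Lemma A.2, with $m=1$ and $\mathcal T$ the projection onto this subspace, bounds its contribution.

*Claim.* Suppose $B=M+S+\mathsf Z^\top x$, where $S\in\mathcal L$, $\|x\|\le2$, and $e=\|S\|_F$ is below a small constant. Then
$$\|\mathsf{Norm}(\mathcal H(B))-M\|_F\le C(\gamma e+\zeta).$$

By (C.3), $\|\Pi'M\|_F\le\gamma$. So $M+S=M'+S'$, where $M'=(1+a)M$, $\Pi'S'=S'$, and $|a|,\|S'\|_F\le2e$. The nonzero eigenvalues of $M'$ have modulus at least $2\tau$.

The matrix $\mathcal H(B)$ minimizes $\|B-X\|_F^2+\tau^2\operatorname{rank}X$ over symmetric $X$ of rank at most $r$. Let $\hat r$ be its rank, and put
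$$\Delta=\mathcal H(B)-M',\qquad\mathcal D=\|\Delta\|_F^2+\tau^2(\hat r-r_k).$$
We bound $\mathcal D$ in three ways.

* The Eckart–Young theorem gives $\|\Delta\|_F^2\ge4\tau^2(r_k-\hat r)$. Hence $\mathcal D\ge\frac34\|\Delta\|_F^2$.
* If $Q=Q_\perp$ is symmetric and $\|Q\|\le\tau$, then $M'$ minimizes the same criterion for the input $M'+Q$. Comparing it with $M'+\Delta$ gives $\mathcal D\ge2\langle Q,\Delta\rangle$. Hence $\mathcal D\ge2\tau\|\Delta_\perp\|_*$.
* Optimality of $\mathcal H(B)$ gives $\mathcal D\le2\langle S'+\mathsf Z^\top x,\Delta\rangle$.

Insert (C.2) and (C.3) into the third bound, and use the second. This gives $\mathcal D\le C(\gamma e+\zeta)\|\Delta\|_F+Ce\,\mathcal D$. For small $e$ the last term is absorbed, and the first bound proves the claim.

The initial matrix $B_k=\mathsf Y^\top\hat h_k$ has the required form, with $e\le C\sqrt\epsilon$. Given an iterate $\hat M$, the next matrix is $M+S+\mathsf Z^\top x$, where $x=\mathsf Y\hat M$ and
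$$S=\Pi(\hat M-M)+\mathsf A^\top(H^\top H-G^{-1})\mathsf A\hat M+\mathsf A^\top H^\top\mathsf Z\hat M .$$
By (C.1) and (C.2), $\|x\|\le2$ and $\|S\|_F\le\|\hat M-M\|_F+C(\delta_W+\zeta)$. The claim therefore applies at every step, and successive errors satisfy
$$\mathrm{err}_{j+1}\le\tfrac12\,\mathrm{err}_j+C(\zeta+\gamma\delta_W).$$
Finally,
$$\gamma\delta_W=\gamma\,\frac{\sigma\sqrt{T'}}\lambda+(\log p)^C\frac{\sigma\sqrt{T'}}{\lambda}\,\zeta\le C\,\frac{\sigma\sqrt{pr+T}}\lambda ,$$
and $\zeta$ obeys the same bound. ∎

## D Proofs for Section 3.1

Write $\operatorname{cum}(\cdot,\dots,\cdot)$ for the tensor of joint cumulants of random tensors. For a matrix $R$ and a tensor $g$, let $R\cdot g$ denote the result of applying $R$ to every index of $g$. The next lemma is a cumulant version of the Weingarten recursion (cf. Collins and Matsumoto, 2017).

**Lemma D.1.** *Let $O$ be Haar orthogonal on $\mathbb R^\nu$, let $\|\Gamma\|\le1$, and let $1\le\rho\le2\nu$. Let $g_0,\dots,g_j$ be tensors of positive order and total order $m\le\nu/4$. Suppose that every complete pairwise contraction of $g_0\otimes\dots\otimes g_j$ has modulus at most $2^m\rho^c$, where $c$ is the number of components of its multigraph on $\{0,\dots,j\}$. Then*
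$$\|\operatorname{cum}(\Gamma O\cdot g_0,\dots,\Gamma O\cdot g_j)\|_F\le\rho\,(Cm)^{2m}\big(\|\Gamma\|_F/\nu\big)^{m/2}.$$

*Proof.* The generators of left rotations act by $\mathcal R_{ii'}O_{kb}=\delta_{ik}O_{i'b}-\delta_{i'k}O_{ib}$. Haar invariance gives $\sum_{i'}\mathbb E\,\mathcal R_{ii'}(O_{i'a}\phi)=0$. Equivalently,
$$(\nu-1)\,\mathbb E[O_{ia}\phi]=\mathbb E[\partial_{ia}\phi],$$
where $\partial_{ia}$ is the derivation with $\partial_{ia}O_{kb}=\delta_{ik}\delta_{ab}-O_{ka}O_{ib}$.

Take $\phi=\psi\exp(\sum t_l\phi_l)$, divide by $\mathbb E\exp(\sum t_l\phi_l)$, and differentiate once in each $t_l$ at zero. This gives
$$(\nu-1)\operatorname{cum}\big(O_{ia}\psi,(\phi_l)_l\big)=\operatorname{cum}\big(\partial_{ia}\psi,(\phi_l)_l\big)+\sum_l\operatorname{cum}\big(\psi\,\partial_{ia}\phi_l,(\phi_{l'})_{l'\ne l}\big).$$
Apply this identity to one index of the first tensor, and then apply $\Gamma$ to all output indices. Each other index produces two terms.

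* A *contraction* of the two indices. If the other index belongs to another argument, that argument merges into the first. This term carries a tensor factor $\Gamma\Gamma^\top$, whose Frobenius norm is at most $\|\Gamma\|_F$.
* A *swap* of the two output indices, which preserves Frobenius norms. If both indices belong to the first argument, this term has the norm of the original cumulant. Otherwise it is an *append*, in which the other argument is tensored onto the first.

Move the fewer than $m$ internal swaps to the left side. The norm of the cumulant is then at most $4m/\nu$ times the larger of two quantities: $\|\Gamma\|_F$ times the largest contracted cumulant, and the largest appended cumulant.

Iterate until the first argument has no indices. It is then constant, so the cumulant vanishes unless no other argument remains. In that case we have reached a complete contraction after $m/2$ contractions and $a\le j\le m$ appends. Its multigraph has at most $a+1$ components. The resulting bound is
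$$(4m)^{m/2+a}\,(\|\Gamma\|_F/\nu)^{m/2}\,\nu^{-a}\,2^m\rho^{a+1},$$
and $\rho\le2\nu$ finishes the proof. ∎

**Proof of Theorem 3.** Write $O=O_0O'$, where $O_0$ is Haar and $O'$ is an independent Haar element of the subgroup fixing $\mathbf 1$. It suffices to prove the bound for each fixed $O_0$, which we absorb into $\Gamma$.

Then $U\mathbf 1$ is deterministic, and so is the trace part of the signal. Up to a deterministic shift,
$$\mathcal X=\lambda\mathcal S+\sigma\mathcal E,\qquad\mathcal S=\sum_kA_k\otimes v_k,\qquad v_k=\sqrt{K/n}\,\Gamma O'e_k .$$
We apply Theorem 2.2 of Schramm and Wein (2022) to each coordinate of $\Theta$. In this additive Gaussian model it states that every $f$ of degree at most $D$ satisfies
$$\mathbb E\|f(\mathcal X)-\Theta\|_F^2\ge\mathbb E\|\Theta\|_F^2-\sum_{m=0}^D\frac{(\lambda/\sigma)^{2m}}{m!}\big\|\operatorname{cum}(\Theta,\mathcal S^{[m]})\big\|_F^2, \tag{D.1}$$
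where $\mathcal S^{[m]}$ denotes $m$ copies of $\mathcal S$. Below, $c_m$ denotes a quantity bounded by $(C(m+3))^{C(m+3)}$.

**I. Cumulants of a network.** Let $A=g/\sqrt r$, with $g=P_1-(r/p)I$. A complete contraction of copies of $g$ is a product of traces of powers, each of modulus at most $r$. Lemma D.1 with $\nu=p$, $\rho=r$ and $\Gamma=I$ gives
$$\|\operatorname{cum}(A^{[m]})\|_F\le c_m\,r\,(pr)^{-m/2}. \tag{D.2}$$

By the Leonov–Shiryaev formula, $\operatorname{cum}(A^{\otimes3},A^{[m]})$ is a sum of products of these cumulants. The sum runs over partitions of $m+3$ copies of $A$ in which every block contains one of the first three copies. Singleton blocks vanish. So the number of blocks is at most $\min\{3,\lfloor(m+3)/2\rfloor\}\le2+m/3$. Hence
$$\|\operatorname{cum}(A^{\otimes3},A^{[m]})\|_F\le c_m\,r^{2+m/3}(pr)^{-(m+3)/2}. \tag{D.3}$$

**II. Cumulants of the loadings.** Put $\mathcal U_m=\sum_kv_k^{\otimes m}$. We claim that, for $m=m_0+\dots+m_j\le D$,
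$$\|\operatorname{cum}(\mathcal U_{m_0},\dots,\mathcal U_{m_j})\|_F\le c_m\,K\,n^{-m/4}. \tag{D.4}$$
Write $O'e_k=\mathbf 1/K+O'\tilde e_k$, with $\tilde e_k=e_k-\mathbf 1/K$, and expand into $2^m$ terms. Each deterministic factor $\sqrt{K/n}\,\Gamma\mathbf 1/K$ has norm at most $n^{-1/2}$. An argument with no random factor contributes the scalar $K$ if it is the only argument. Otherwise it makes the cumulant vanish.

The remaining terms involve tensors $\sum_k\tilde e_k^{\otimes i}$. A complete contraction of these is a sum, over labelings of the vertices by $[K]$, of a product of edge weights $\delta_{kl}-1/K$. Choosing $-1/K$ deletes an edge, which creates at most one new component. The contraction is therefore at most $2^mK^c$ in modulus.

Lemma D.1 applies on $\mathbf 1^\perp$, with $\nu=K-1$ and $\rho=K$. Each random index contributes $\sqrt{K/n}\,(\sqrt n/(K-1))^{1/2}\le\sqrt2\,n^{-1/4}$. This proves (D.4).

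**III. Combining the bounds.** Apply the law of total cumulance, conditioning on $O'$. Given $O'$, both $\Theta$ and $\mathcal S$ are sums of terms that are independent across $k$. Up to the order of indices, the conditional cumulants are
$$\operatorname{cum}(A^{\otimes3},A^{[m_0]})\otimes\mathcal U_{m_0}\qquad\text{and}\qquad\operatorname{cum}(A^{[m_i]})\otimes\mathcal U_{m_i},$$
for the block containing $\Theta$ and for the other blocks $i=1,\dots,j$.

A block with $m_i=1$ vanishes because $\mathbb EA=0$. A block with $m_i=2$ is deterministic, because $\mathcal U_2=(K/n)\Gamma\Gamma^\top$, so it makes the outer cumulant vanish. Thus $j\le(m-m_0)/3$. Multiplying (D.2)–(D.4) and summing over partitions gives
$$(\lambda/\sigma)^m\big\|\operatorname{cum}(\Theta,\mathcal S^{[m]})\big\|_F\le c_m\,\frac{K\sqrt r}{p^{3/2}}\Big(\frac{\lambda}{\sigma p^{1/2}n^{1/4}r^{1/6}}\Big)^m .$$

For $1\le m\le D$ we have $c_m\le D^{C'm}$. Under (4), the sum in (D.1) is therefore at most $CK^2r/p^3$. Since the $A_k$ are independent and identically distributed, $\mathbb E\|\Theta\|_F^2\ge K(1-r/p)^3\ge K/8$. This proves the theorem. ∎

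**Remark D.1.** Suppose (2) holds and the rows of $\hat{\mathsf A}$ estimate the $A_k$ with maximal error $o(1)$. Let $\mathsf B$ be a nearest matrix to $\hat{\mathsf A}$ with orthonormal rows. Since $\|\mathsf A\mathsf A^\top-I\|=o(1)$, we have $\|\mathsf B-\mathsf A\|_F=o(\sqrt K)$. Replacing one tensor factor at a time gives $\|\sum_kB_k^{\otimes3}-\Theta\|_F\le C\|\mathsf B-\mathsf A\|_F=o(\sqrt K)$.

**Proof of Proposition 1.** Let $\mathsf X$ list the centered slices. For a unit vector $x$ and a rank-$r$ projection $P$, define the score
$$\psi(x,P)=\langle\mathsf X^\top x,P\rangle/(\lambda\sqrt r).$$
Put $w=U^\top x/\lambda$, $\pi_k=\operatorname{Tr}(P_kP)/r\ge0$, and $S=\{k:|w_k|>1/\log p\}$.

With high probability, $U^\top U/\lambda^2$ is entrywise within $C\sqrt{(\log p)/n}$ of $I$, and $\max_{k\ne l}\|V_k^\top V_l\|\le C\sqrt{(r+\log p)/p}$. Apply Gershgorin's theorem to sets of at most $3\log^2p$ indices. Uniformly in $x$, this gives
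$$|S|\le2\log^2p,\qquad\sum_{k\in S}w_k^2\le1+o(1),\qquad\sum_{k\in S}\pi_k\le\Big\|\sum_{k\in S}P_k\Big\|\le1+o(1).$$

By Lemma A.4 and $\|w\|\le\sqrt{K/n}$, the indices outside $S$ contribute $o(1)$ to the score. By Chevet's inequality, so does the noise. Hence, uniformly in $(x,P)$,
$$\psi(x,P)=\sum_{k\in S}w_k\pi_k+o(1)\le\big(\max_k\pi_k\big)^{1/2}+o(1),$$
while $\psi(u_k,P_k)=1+o(1)$ for every $k$.

Let $\epsilon_p\to0$ slowly, and consider the projections with $\max_x\psi(x,P)\ge1-\epsilon_p$. This set contains every $P_k$, and each of its members is within $o(\sqrt r)$ of some $P_k$ in Frobenius norm. Distinct $P_k$ are at distance $(1+o(1))\sqrt{2r}$. A maximal $\sqrt r$-separated subset therefore contains exactly one consistent estimate of each principal network. ∎
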